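# Convergent Cutting Plane Algorithms with Few Disjunctive Terms for Bounded General Mixed-Integer Linear Programs

Claude

*Autonomous unpublished manuscript*

In this paper, we determine how many terms a disjunction on variable bounds must have for a pure cutting plane algorithm to solve a feasible, bounded, rational mixed-integer linear program (MILP) with $n$ integer variables in $[0,u]$. Each iteration adds one cut, which must remove an optimal vertex of the current relaxation. The algorithm may choose among tied vertices.

We show that elementary two-term disjunctions suffice for convergence to the optimal value if the cuts are suitably weakened. The number of cuts needed to meet a positive integrality tolerance is bounded in terms of $n$, $u$ and the tolerance. If the integer part of the optimal solution is unique, finitely many elementary cuts and one cut from a disjunction with $n+1$ terms solve the problem exactly. For $n\ge2$, disjunctions with $n$ terms do not always suffice, and without uniqueness $(u-1)^{n-1}/n$ terms can be necessary. Our algorithms need exponential work. We show that exponential dependence on $u$ is unavoidable: on an instance with two variables, every algorithm limited to $t$ terms needs at least $2^{u/(8t+8)-7}$ cuts.

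*Key words:* Mixed-integer programming, disjunctive programming, cutting plane algorithm, elementary disjunction, finite convergence.

## 1. Introduction

The simplest disjunctive cutting plane method solves the linear programming (LP) relaxation and selects a fractional variable $x_j$. It then cuts off the optimal vertex using the elementary disjunction "$x_j\le a$ or $x_j\ge a+1$". For binary variables this disjunction is facial (Balas 1979), and the method has a finitely convergent implementation (Balas et al. 1993).

General integer variables behave differently. Cook et al. (1990) exhibit an MILP that no finite sequence of split cuts solves. Owen and Mehrotra (2001) give a two-variable integer program on which the method above, known as the *rudimentary* algorithm, does not even approach the optimal value. They restore convergence by also cutting off vertices that are not optimal. The convergence theorems of Averkov (2011), Del Pia and Weismantel (2012) and Bienstock et al. (2020) likewise use cuts away from the optimum. The failure of the rudimentary algorithm has been regarded as inherent: Basu et al. (2023, Section 1 of the arXiv version) describe it as a failure of every cutting plane algorithm based on these disjunctions.

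Chen et al. (2011) keep the rule of one cut at the current optimum and enlarge the disjunction instead. Their *cutting plane tree algorithm* is finitely convergent. However, its cut generation LP has one term for each leaf of a branching tree, and there may be up to $(u+1)^n$ leaves. It has not been known how much of this tree is needed.

For a feasible MILP with a bounded relaxation, and with one cut at the current optimum in each iteration, we consider three questions:

- Can elementary disjunctions alone give convergence to the optimal value?
- How many terms are needed for finite convergence?
- What is lost when the number of terms is kept small?

The answer to the first question is yes (Theorem 2). The stalling observed by Owen and Mehrotra can be avoided by sometimes taking a cut weaker than the strongest one available.

For $n\ge2$, the answer to the second question is exactly $n+1$ if the optimal integer part is unique, which a small perturbation of the objective ensures. Only one cut in the whole run needs more than two terms (Theorem 3 and Proposition 1). Without uniqueness, a tree nearly as large as the full one can be necessary (Proposition 2).

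The answer to the third question is speed. With a fixed number of terms, the number of iterations can be doubly exponential in the input length, even in the plane (Theorem 4).

These results concern what the disjunctions can achieve. Our rules for selecting cuts solve exponentially many auxiliary LPs, and we do not bound the encoding length of the cuts. We do not propose them for computation.

## 2. Local Cuts for Bounded General Mixed-Integer Programs

Consider the problem

$$z^*=\max\{f(v): v\in X\},\qquad X=X_L\cap(\mathbb Z^n\times\mathbb R^d).\tag{1}$$

Here $v=(x,y)$, the function $f$ is rational and linear, and $X_L\subseteq[0,u]^n\times\mathbb R^d$ is a rational polytope, with $u$ a positive integer. We assume throughout that $X\neq\emptyset$.

We call $x$ the *integer part* of $v$. Norms, diameters and inner products refer to the integer part only. Thus $|v|$ is the Euclidean norm of $x$, and $g\cdot(v-o)=g^T(x-o)$ for $g,o\in\mathbb R^n$.

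A *box* is a set defined by integer or infinite bounds on $x_1,\dots,x_n$. A *disjunction with $t$ terms* is a union of $t$ boxes that contains $X$. A *run* starts from $X_1=X_L$. In iteration $k$ it selects an optimal vertex $v^k$ of $X_k$, of value $z_k$, and a disjunction $D_k$. It forms $X_{k+1}$ by adding one inequality that is valid for $X_k\cap D_k$ and violated by $v^k$. The cut is *elementary* if $D_k$ is an elementary disjunction.

As in lexicographic methods, the algorithm decides which optimal vertex to use. The cutting plane tree algorithm produces runs in this sense, with one term for each unfathomed leaf.

**Example 1. OM01.** The instance of Owen and Mehrotra (2001) is

$$\max\{x_1+x_2:\ 8x_1+12x_2\le27,\ 8x_1+3x_2\le18,\ x\in\mathbb Z_+^2\},$$

and $z^*=2$. If every cut is a facet of the hull of an elementary disjunction, the bound never falls below $9/4$. The vertices $(9/4,0)$ and $(0,9/4)$ are easy to cut off, but the optimal vertex never enters the strips $2<x_j<3$ that contain them.

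To cut at such a place, we must first move the optimum there. This means removing everything better without damaging the place itself. We will see that this is a task of the same kind on a smaller set. The rest of this section makes no use of integrality.

Let $P\subseteq X_L$ denote the current polytope, which changes as cuts are added. Let $z=\max_Pf$ and $P(\beta)=\{v\in P:f(v)>\beta\}$. The *cap* of an inequality is the set of points of $P$ that violate it. An inequality is a *$\sigma$-local cut above $\beta$* if its cap contains an optimal vertex, lies in $P(\beta)$, and has diameter at most $\sigma$.

Fix a rational $\sigma\in(0,1]$, and let

$$R=\lceil\sqrt n\,\rceil u,\qquad \lambda=\Big(\frac{\sigma}{10R}\Big)^2,\qquad K=\lceil n/\lambda\rceil,\qquad \Gamma=\{g\in K^{-1}\mathbb Z^n:|g|\le1\}.$$

Rounding the coordinates of a unit vector toward zero gives a member of $\Gamma$ within distance $\lambda$ of it. Hence $N(v)=\max_{g\in\Gamma}g\cdot v$ is a norm on integer parts, and

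$$(1-\lambda)|v|\le N(v)\le|v|.$$

Let $B(o,r)=\{v:N(v-o)\le r\}$. A tuple $(p,\beta,o,r)$ is *admissible* if

$$p\in P,\qquad \beta<f(p),\qquad 0<r\le R,\qquad P(\beta)\subseteq B(o,r).$$

Its *ratio* is $(z-\beta)/(f(p)-\beta)$.

Algorithm 1 consists of two procedures that call each other. SHRINK reduces the radius of an admissible tuple while retaining $p$. STEER makes a given point $q$ optimal. Within SHRINK we write

$$\varphi_i(g)=\max\{f(v):v\in P,\ g\cdot(v-o')\ge r_i\},\qquad \varphi_i=\max_{g\in\Gamma}\varphi_i(g),$$

with $\max\emptyset=-\infty$. These LP values always refer to the current $P$. They satisfy $\varphi_1\le\varphi_2\le\varphi_3$.

---

**Algorithm 1** Local cutting procedures

SHRINK$(p,\beta,o,r)$

1: Let $o'=o+4\lambda(p-o)$ and $r_i=(1-i\lambda)r$ for $i=1,\dots,4$.

2: **while** $\varphi_2\ge f(p)$ **do**

3: $\quad$ Choose $g\in\Gamma$ and a rational $q\in P$ with $g\cdot(q-o')\ge r_3$ and $f(q)=\varphi_3$.

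4: $\quad$ If $f(q)<z$, let $\gamma=(\varphi_2+\varphi_3)/2$ and call STEER$(q,g,\gamma,o',r_1)$.

5: $\quad$ Choose an optimal vertex in the halfspace $g\cdot(v-o')\ge r_3$, and cut it off with
$$f(v)\le z-(z-\beta)\,\frac{g\cdot(v-o')-r_4}{8\lambda r}.$$

6: **end while**

7: Return $(\max\{\beta,\varphi_1\},o',r_1)$.

STEER$(q,g,\beta,o,r)$

8: **while** $r>\sigma/4$ **do** $(\beta,o,r)\leftarrow$ SHRINK$(q,\beta,o,r)$.

9: If $f(q)<z$, cut off an optimal vertex with $f(v)\le f(q)+(f(q)-\beta)\,g\cdot(v-q)/\sigma$.

---

**Lemma 1.** *Let $z>\beta$, and let $\ell$ be an affine function with $\ell\ge\beta$ on $P(\beta)$. If an optimal vertex violates $f\le\ell$, then the cap of this inequality lies in $P(\beta)$.*

*Proof.* The cap is convex. If it contained a point of value at most $\beta$, it would contain a point $w$ of value exactly $\beta$. The segment from $w$ to the optimal vertex shows that $w$ is in the closure of $P(\beta)$. Hence $\ell(w)\ge\beta=f(w)$, a contradiction. □

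**Lemma 2.** *Let SHRINK be called with an admissible tuple of ratio $\kappa$. Suppose that the call in line 4, whenever its arguments satisfy (a) below, terminates, removes only points of $P(\gamma)$, and leaves $q$ optimal in $P$. Then the following hold.*

*(a) At each such call, $(q,\gamma,o',r_1)$ is admissible with ratio at most $6/\lambda$. Moreover, $\gamma>f(p)$, and $q$ maximizes $f$ over $\{v\in P:g\cdot v\ge g\cdot q\}$.*

*(b) Each cut in line 5 is $\sigma$-local above $\beta$, and $p$ is never removed.*

*(c) The loop is executed at most $|\Gamma|(1+8\ln\kappa)$ times.*

*(d) The output forms, with $p$, an admissible tuple of ratio at most $\max\{\kappa,3/\lambda\}$.*

*Proof.* Since $N(p-o)\le r$, we have

$$N(p-o')\le r_4,\qquad P(\beta)\subseteq B(o',(1+4\lambda)r).\tag{2}$$

We first show that, for $i=1,2$ and $\varphi_i>-\infty$,

$$\varphi_{i+1}-\varphi_i\ge\tfrac{\lambda}{3}(z-\varphi_i).\tag{3}$$

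Let $w$ attain $\varphi_i=\varphi_i(g')$, and let $v$ be optimal. By (2), $g'\cdot(v-o')\ge-(1+4\lambda)r$. The point $w'=(1-\lambda/3)w+(\lambda/3)v$ therefore satisfies

$$g'\cdot(w'-o')\ge r_i-\tfrac{\lambda}{3}\big(r_i+(1+4\lambda)r\big)\ge r_{i+1}.$$

Its objective value gives (3).

(a) Here $\varphi_2\le\varphi_3<z$, so (3) gives $f(p)\le\varphi_2<\gamma<f(q)$ and $f(q)-\gamma\ge(\lambda/6)(z-\gamma)$. Every point of $P$ with value greater than $\varphi_2$ lies in $B(o',r_2)\subseteq B(o',r_1)$. The last assertion follows from the choice of $q$.

(b) Line 4 retains $p$ because $\gamma>f(p)$. In line 5 the point $q$ is optimal, so the required vertex exists. This vertex violates the cut because $r_3>r_4$. By (2), the point $p$ satisfies the cut, and the right-hand side is at least $\beta$ on $P(\beta)$. Lemma 1 shows that the cap lies in $P(\beta)$.

A point $v$ of the cap has $g\cdot(v-o')>r_4$, since $f(v)\le z$. It also has $|v-o'|\le(1+4\lambda)r/(1-\lambda)\le(1+6\lambda)r$. Hence

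$$|v-o'-r_4g|^2\le|v-o'|^2-r_4^2\le(20\lambda+20\lambda^2)r^2\le25\lambda R^2=\sigma^2/4.$$

The cap thus has diameter at most $\sigma$.

(c) In line 5 we have $z=f(q)=\varphi_3(g)$. After the cut, $\varphi_3(g)-\beta\le\frac78(z-\beta)$. So each selection of $g$ multiplies $\varphi_3(g)-\beta$ by at most $7/8$. This quantity never increases, is initially at most $\kappa(f(p)-\beta)$, and is at least $f(p)-\beta$ whenever $g$ is selected. Hence $g$ is selected at most $1+8\ln\kappa$ times.

(d) Let $\beta'=\max\{\beta,\varphi_1\}$. Then $P(\beta')\subseteq B(o',r_1)$, and $\beta'<f(p)$ because $\varphi_1\le\varphi_2<f(p)$. If $\beta'=\beta$, the ratio has not increased. Otherwise (3) gives $f(p)-\beta'>\varphi_2-\varphi_1\ge(\lambda/3)(z-\beta')$. □

Let $m(r)$ be the least integer $m\ge0$ with $(1-\lambda)^mr\le\sigma/4$, and let $A=|\Gamma|(1+8\ln(6/\lambda))$.

**Lemma 3.** *Let $(q,\beta,o,r)$ be admissible with ratio at most $6/\lambda$ and $m(r)\le m$. Let $|g|\le1$, and suppose that $q$ maximizes $f$ over $\{v\in P:g\cdot v\ge g\cdot q\}$. Then STEER adds at most $S_m=2(1+mA)^m-1$ cuts, all $\sigma$-local above $\beta$, and ends with $q$ optimal in $P$.*

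*Proof.* We use induction on $m$. Line 8 makes at most $m$ calls to SHRINK. Any call to STEER that these make has a radius $r_1$ with $m(r_1)\le m-1$. By induction, the hypothesis of Lemma 2 holds.

Therefore line 8 retains $q$, keeps the ratio at most $6/\lambda$, and adds only $\sigma$-local cuts above the initial $\beta$. It adds no cuts if $m=0$, and at most $mA(S_{m-1}+1)\le S_m-1$ otherwise.

At the end of line 8, the set $P(\beta)$ contains $q$ and has diameter at most $2r/(1-\lambda)\le\sigma$. If $f(q)=z$, we are done. Otherwise every optimal vertex has $g\cdot v<g\cdot q$, and so violates the cut in line 9. The right-hand side of that cut is at least $\beta$ on $P(\beta)$. By Lemma 1, the cut is $\sigma$-local above $\beta$.

The cut retains $q$ and forces $f(v)<f(q)$ wherever $g\cdot v<g\cdot q$. Elsewhere $f(v)\le f(q)$ by assumption. Hence $q$ is optimal. □

**Theorem 1.** *Let $P\subseteq X_L$ be a rational polytope, let $p\in P$ and $\beta<f(p)$ be rational, and let $\kappa=(z-\beta)/(f(p)-\beta)$. Starting from $o=p$ and $r=R$, apply SHRINK to $p$ repeatedly until $r\le\sigma/4$. This adds at most $C(1+\ln\kappa)$ cuts, where*

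$$C=C(n,u,\sigma)=2^{O(\rho^2\log^2\rho)},\qquad\rho=2nu/\sigma.$$

*Every cut is rational, $\sigma$-local above $\beta$, and satisfied by $p$. The final level $\beta'$ lies in $[\beta,f(p))$, and $P(\beta')$ has diameter at most $\sigma$.*

*Proof.* The initial tuple is admissible because $P$ has diameter at most $R$. Let $M=m(R)$. By Lemmas 2 and 3, the cuts and $\beta'$ have the stated properties, and the number of cuts is at most

$$M\,|\Gamma|\,\big(1+8\ln\max\{\kappa,3/\lambda\}\big)(S_M+1).$$

The bound follows from $M=O(nu^2\sigma^{-2}\log\rho)$ and $|\Gamma|\le(2K+1)^n=2^{O(n\log\rho)}$. □

## 3. Elementary Cut Algorithm

We now turn to the first question. Call a point *$\sigma$-integral* if each $x_j$ is within $\sigma$ of an integer. We use the following observation:

(E) *A $\sigma$-local cut that removes a vertex which is not $\sigma$-integral is an elementary cut.*

Indeed, let $x_j$ be the most fractional variable of that vertex. The whole cap lies in one open strip $a<x_j<a+1$, so the cut is valid for both terms of the corresponding disjunction.

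Algorithm 2 applies Theorem 1 to the *worst* point of the relaxation. If the procedure runs to completion, it confines the entire relaxation to a set of diameter at most $\sigma$.

---

**Algorithm 2** Elementary cut algorithm

1: Let $P=X_L$, and choose a rational $\sigma\in(0,1/2)$.

2: Let $p$ be a vertex minimizing $f$ over $P$, and let $\beta=2f(p)-z-1$.

3: Run the procedure of Theorem 1. Interrupt it as soon as the vertex $\bar v$ that is about to be cut off is $\sigma$-integral. If there is no interruption, let $\bar v$ be any optimal vertex at the end.

4: If $\bar v\in X$, stop. Otherwise let $\sigma\leftarrow\sigma/2$ and go to line 2.

---

**Theorem 2.** *For every problem (1), Algorithm 2 produces a run of elementary cuts. Each execution of line 3 adds at most $2C(n,u,\sigma)$ cuts and ends with a $\sigma$-integral optimal vertex $\bar v$. If the algorithm stops, $\bar v$ is optimal for (1). Otherwise the LP bounds converge to $z^*$, and every accumulation point of the vertices $\bar v$ is optimal for (1).*

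*Proof.* All cuts are elementary by (E), so $X\subseteq P$ throughout. The choice of $\beta$ gives $\kappa\le2$, and Theorem 1 bounds the number of cuts.

If line 3 is not interrupted, then $P=P(\beta')$ at its end, because $f\ge f(p)>\beta'$ on $P$. Thus $P$ has diameter at most $\sigma$ and contains a point of $X$. Hence $\bar v$ is $\sigma$-integral in this case too.

We always have $f(\bar v)=z\ge z^*$, so $\bar v$ is optimal if it lies in $X$. If the algorithm does not stop, then $\sigma\to0$. Every accumulation point of the vertices $\bar v$ then lies in $X$ and has value at least $z^*$. Such a point exists because $X_L$ is compact. The bounds are monotone, so they converge to $z^*$. □

The rudimentary algorithm can therefore be made finite under any positive integrality tolerance. The bound does not depend on the constraints, the objective, or the number of continuous variables.

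**Example 1. OM01.** (cont.) Table 1 shows a short run, constructed by hand, that uses the same idea. The optimal vertex is unique in every iteration, so tie-breaking plays no part.

Only cuts 2 and 7 are not facets of the disjunctive hull. Cut 2 moves the optimum into the strip $2<x_1<3$, where cut 3 removes $(9/4,0)$. Cuts 7 and 8 do the same for $(0,9/4)$. The bound falls below $9/4$ in iteration 13. Continuing with facets gives $z_k=2+7/(7k-58)\to2$.

**Table 1** OM01 example

| $k$ | $v^k$ | $z_k$ | excluded strip | cut |
|---|---|---|---|---|
| 1 | $(15/8,\,1)$ | 2.8750 | $1<x_1<2$ | $11x_1+12x_2\le30$ |
| 2 | $(2,\,2/3)$ | 2.6667 | $0<x_2<1$ | $22x_1+23x_2\le59$ |
| 3 | $(237/118,\,38/59)$ | 2.6525 | $2<x_1<3$ | $x_1\le2$ |
| 4 | $(2,\,15/23)$ | 2.6522 | $0<x_2<1$ | $11x_1+4x_2\le22$ |
| 5 | $(18/11,\,1)$ | 2.6364 | $1<x_1<2$ | $19x_1+12x_2\le38$ |
| 6 | $(1,\,19/12)$ | 2.5833 | $1<x_2<2$ | $152x_1+151x_2\le359$ |
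| 7 | $(3/8,\,2)$ | 2.3750 | $0<x_1<1$ | $303x_1+302x_2\le717$ |
| 8 | $(45/122,\,489/244)$ | 2.3730 | $2<x_2<3$ | $x_2\le2$ |
| 9 | $(113/303,\,2)$ | 2.3729 | $0<x_1<1$ | $95x_1+151x_2\le302$ |
| 10 | $(1,\,207/151)$ | 2.3709 | $1<x_2<2$ | $19x_1+26x_2\le52$ |
| 11 | $(26/19,\,1)$ | 2.3684 | $1<x_1<2$ | $33x_1+26x_2\le66$ |
| 12 | $(1,\,33/26)$ | 2.2692 | $1<x_2<2$ | $33x_1+40x_2\le80$ |
| 13 | $(40/33,\,1)$ | 2.2121 | | |

## 4. Single Dive Algorithm

We next consider finite convergence. For $a\in\mathbb Z^n$ and $s\in\{-1,1\}^n$, a *dive at $a$* is the disjunction with the $n+1$ terms

$$Q_0=\{v:s_i(x_i-a_i)\le0\text{ for all }i\},$$

$$Q_j=\{v:s_i(x_i-a_i)\le0\text{ for }i<j,\ \ s_j(x_j-a_j)\ge1\},\qquad j=1,\dots,n.$$

These are the leaves of a tree that branches once on each variable along a single path. Let $F(a)=\max\{f(v):v\in X_L,\ x=a\}$.

**Lemma 4.** *If $F(a)\le\beta$, there is a dive at $a$ with $f\le\beta$ on $X_L\cap Q_0$.*

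*Proof.* Let $\gamma>\beta$. The integer parts of the points of $X_L$ with $f\ge\gamma$ form a compact convex set that does not contain $a$. Choose $g$ with $g\cdot(x-a)>0$ on this set, and choose $s$ with $s_jg_j\ge0$ for all $j$. Then $g\cdot(x-a)\le0$ on $Q_0$, so $f<\gamma$ on $X_L\cap Q_0$. There are finitely many sign vectors, so one of them works for values of $\gamma$ arbitrarily close to $\beta$. □

Let $\sigma_0=1/(4\lceil\sqrt n\,\rceil)$. Optimal values of rational LPs have polynomial encoding length (Schrijver 1986, Chapter 10). The following rational numbers can therefore be computed from encoding lengths, without solving (1).

- A number $\delta>0$, of polynomial encoding length, such that distinct finite values of $F$ on $\mathbb Z^n$ differ by at least $2\delta$.
- For each rational $\beta$, a number $\sigma(\beta)\in(0,\sigma_0]$ such that no $v\in X_L$ with $f(v)\ge\beta$ is within $\ell_\infty$-distance $\sigma(\beta)$ of an integer point $a$ with $F(a)<\beta$.

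We assume that all optimal solutions of (1) have the same integer part $x^*$. This can be arranged by adding $\sum_j\varepsilon^jx_j$ to $f$, with $\varepsilon=\min\{\delta,1\}/(2nu+2)$. The added term takes distinct values, all in $[0,\delta)$, at the integer points of $[0,u]^n$. Every optimal solution of the perturbed problem is thus optimal for the original one.

---

**Algorithm 3** Single dive algorithm

1: Run Algorithm 2 until, at its line 4, the integer point $a$ nearest to $\bar v$ satisfies $z-F(a)\le\delta$. Let $p$ be a rational point attaining $F(a)$.

2: Let $\beta=f(p)-\delta$, $\sigma=\sigma(\beta)$, $o=p$ and $r=R$. Apply SHRINK to $p$ until $r\le1/2$. Replace each call that these applications make in line 4 of Algorithm 1 by STEER$(q,g,\gamma,q,R)$, run with the tolerance $\min\{\sigma,\sigma(\gamma)\}$ and the corresponding $\lambda$ and $\Gamma$.

3: If $z>f(p)$, add the cut $f(v)\le f(p)$.

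4: While the optimal vertex has $x_j\ne a_j$ for some $j$, let $\eta$ be the sign of $x_j-a_j$ at that vertex, and add the cut
$$\eta\,(x_j-a_j)\le u\,\frac{f(p)-f(v)}{f(p)-\beta}.$$

---

**Theorem 3.** *Assume that all optimal solutions of (1) have the same integer part.*

*(a) Algorithm 3 produces a finite run whose last optimal vertex is optimal for (1). At most one cut comes from a dive, and all others are elementary.*

*(b) If $n+1$ terms may be used in every iteration, a variant of the algorithm reaches such a vertex with at most $2^{O(n^3u^2\log^2(2nu))}\operatorname{poly}(\mathcal L)$ cuts, where $\mathcal L$ is the encoding length of (1).*

*Proof.* (a) By Theorem 2 and uniqueness, eventually $a=x^*$ and $z-z^*\le\delta$, so line 1 terminates. Conversely, $z-F(a)\le\delta$ implies $F(a)=z^*$. Hence $a=x^*$ and $f(p)=z^*$ after line 1. Every other integer point has $F$-value at most $z^*-2\delta<\beta$.

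Consider a call to STEER made by line 2. The smaller tolerance does not increase $\lambda$, so the ratio bound in Lemma 3 is met, and the hypothesis of Lemma 2 holds. Since $\gamma>z^*$, no point of $P(\gamma)$ is $\sigma(\gamma)$-integral. All cuts made within the call are therefore elementary by (E).

The other cuts in line 2 come from line 5 of the outermost calls to SHRINK. The center of these calls remains $p$, so the vertex $v$ being cut off has $|v-p|\ge r_3>1/4$. Its $\ell_\infty$-distance from $x^*$ thus exceeds $\sigma_0$. Its distance from every other integer point exceeds $\sigma$, because $f(v)\ge z^*$. These cuts are also elementary by (E).

After line 2, the current level satisfies $\beta<z^*$ and $P(\beta)\subseteq B(p,1/2)$. Therefore

$$v\in P,\ |v-p|\ge1\quad\Longrightarrow\quad f(v)\le\beta.\tag{4}$$

By Lemma 4, there is a dive at $x^*$ with $f\le z^*$ on $P\cap Q_0$. By (4), the same inequality holds on $P\cap Q_j$ for $j\ge1$. This justifies the cut in line 3, after which $z=z^*$.

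The right-hand side of the cut in line 4 is nonnegative on $P$, so the cut holds where $\eta(x_j-a_j)\le0$. By (4), the right-hand side is at least $u$ where $\eta(x_j-a_j)\ge1$. The cut is thus elementary. It removes the current vertex and forces $\eta(x_j-a_j)\le0$ on the optimal face. After at most $2n$ such cuts, the optimal vertex has integer part $x^*$.

(b) Use the tolerance $\sigma_0$ throughout. Consider a $\sigma_0$-local cut above $\beta$, and let $a$ be an integer point nearest to the vertex being cut off. The cap lies within $\ell_\infty$-distance $3/4$ of $a$, so it misses the terms $Q_1,\dots,Q_n$ of every dive at $a$. By Lemma 4,

$$\text{the cut is valid for a dive whenever }F(a)\le\beta.\tag{5}$$

Replace line 1 by the following bisection, starting from $\zeta=\min_{X_L}f-2\delta$. While $z-\zeta>\delta$, let $\beta=(z+\zeta)/2$, and let $p$ minimize $f$ over $\{v\in P:f(v)\ge(z+\beta)/2\}$. Run the procedure of Theorem 1, for which $\kappa\le2$. Then add the cut $f\le\beta'$, which is also $\sigma_0$-local above $\beta$. If at any point the vertex about to be cut off has $F(a)>\beta$, interrupt the round and set $\zeta=F(a)$.

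All added cuts are valid by (5). An interruption at least halves $z-\zeta$. Without one, $P$ remains nonempty after the last cut, so it contained a point worse than $p$. By convexity, $f(p)$ was then equal to $(z+\beta)/2$, and $z-\zeta$ has been multiplied by at most $3/4$.

The bisection therefore ends after polynomially many rounds, each with at most $2C(n,u,\sigma_0)+1$ cuts. The initial $\zeta$ is at least $2\delta$ below $z^*$, so the final $\zeta$ equals some $F(a)$. As in (a), this point is $x^*$.

Let $p$ attain $F(x^*)$, and run line 2 with Algorithm 1 unmodified. This takes at most $2C(n,u,\sigma_0)$ cuts. A cut made within STEER is above a level greater than $z^*$, so (5) applies. For an outermost cut, (5) applies unless the nearest integer point is $x^*$. In that case $|v-p|>1/4$ shows that the vertex is not $\sigma_0$-integral, so (E) applies. Lines 3 and 4 are unchanged. □

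It is useful to compare Theorem 3 with other finite methods. Those of Gomory (1960), Conforti et al. (2021), Lee (2026) and Bhardwaj and Narayanan (2026) use integrality of the objective value to pass from one level to the next. A disjunction on variable bounds cannot do this in general. Jörg (2007) and Dash et al. (2014) handle general MILP using multi-term disjunctions with general integer normals.

Three ingredients of our proofs have precedents. The removal of small caps at extreme points underlies the convergence results cited in Section 1. Bhardwaj and Narayanan retain prescribed fractional points in a different recursion, on lattice sections. Our line 3 parallels the last step of Jörg's Theorem 4, which concerns rounds of general split cuts. What Theorem 1 adds is a way to reach every required cap while cutting only at the optimum.

## 5. Examples That Require More Terms

The following three examples show the limits of Theorems 2 and 3. They apply to any family of boxes that covers $X$, so fathomed leaves of a tree are not counted as terms. They also apply to any choice of cuts and of tied vertices. The first two use a persistence argument in the style of Cook et al. (1990), Jörg (2007) and Basu et al. (2023). We write $e_j$ for the $j$th unit vector.

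**Example 2.** For $n\ge2$, let

$$X_L=\Big\{x\in[-2,1]^n:\ x_j+\sum_{i=1}^nx_i\le\tfrac12,\ j=1,\dots,n\Big\}.$$

This is an integer translate of a polytope in $[0,3]^n$. Let $f(x)=c^Tx$, with $|c_j-1|<1/(2n)$ for all $j$.

**Proposition 1.** *The origin is the unique optimal solution of Example 2. Every run with at most $n$ terms per disjunction has $z_k>z^*$ for all $k$.*

*Proof.* A point of $X$ with $\sum_ix_i\ge0$ has $x\le0$, and so is the origin. Every other point of $X$ has $\sum_ix_i\le-1$, and hence $f(x)<0$. Note that $X$ contains all points $-e_i$ and all points $e_i-2e_j$ with $i\ne j$.

We claim that in any disjunction with at most $n$ terms, some box contains both $0$ and a unit vector. Otherwise, every box containing $0$ lies in $\{x\le0\}$. The points $e_i-2e_j$ must then be covered by at most $n-1$ boxes that miss $0$.

Assign to each of these boxes a halfspace $\{x_l\ge1\}$ or $\{x_l\le-1\}$ that contains it. Let $I$ and $J$ collect the indices of the two types. Since $|I|+|J|\le n-1$, the complements of $I$ and $J$ are nonempty and have total size at least three. Hence there are $i\notin I$ and $j\notin J$ with $i\ne j$. The point $e_i-2e_j$ is not covered, which proves the claim.

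The origin is interior to $X_1$. If it is interior to $X_k$, the claim gives $\varepsilon e_j\in X_k\cap D_k\subseteq X_{k+1}$ for some $j$ and some $\varepsilon>0$. This vector, the vectors $-e_i$, and the vectors $e_i-2e_j$ for $i\neq j$ positively span $\mathbb R^n$. So the origin is interior to $X_{k+1}$. By induction, $z_k>0$ for all $k$. □

Thus $n+1$ cannot be lowered in Theorem 3. The failure occurs on an open set of objectives, so a small perturbation does not repair it.

**Example 3.** Let $n\ge2$ and $u\ge3$. Let $b$ be a most frequent value of $\sum_jx_j$ on $\{1,\dots,u-1\}^n$, and let $Y$ be the set of points of that grid with sum $b$. The sum takes at most $n(u-1)$ values, so $|Y|\ge(u-1)^{n-1}/n$. Let

$$f(x)=\sum_jx_j,\qquad X_L=\{x\in[0,u]^n:f(x)\le b+\tfrac12\}.$$

**Proposition 2.** *In Example 3, every run with fewer than $|Y|$ terms per disjunction has $z_k>z^*=b$ for all $k$.*

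*Proof.* Suppose that $X_k$ contains a point $w$ with $f(w)>b$, as $X_1$ does. Each $a\in Y$ is then interior to $X_k$. Indeed, $X$ contains the points $a-e_i$ and $a+e_i-e_l$, and their directions from $a$, together with $w-a$, positively span $\mathbb R^n$.

Some box of $D_k$ contains two distinct points $a,a'\in Y$. Choose $j$ with $a'_j>a_j$. For small $\varepsilon>0$, the point $a+\varepsilon e_j$ lies in $X_k\cap D_k\subseteq X_{k+1}$ and has value $b+\varepsilon$. □

This proof does not require the cuts to remove an optimal vertex. Hence, for fixed $n$, obtaining the convex hull in finitely many steps requires $\Omega(u^{n-1})$ terms in the worst case. The partition of Chen et al. (2011) is within a factor $O(u)$ of this bound.

**Example 4.** Let $X_L$ be the quadrilateral with vertices $(0,0)$, $(u,0)$, $(u,u)$ and $(u/2,(u+1)/2)$, and let

$$f(x)=x_2-x_1+\frac{x_1}{16u}.$$

The encoding length is $O(\log u)$. The unique optimal solution is $(u,u)$, with $z^*=1/16$, and $z_1=17/32$. The disjunction with the $u+1$ terms $\{x_1=i,\ x_2\le i\}$ yields the cut $x_2\le x_1$, which solves the problem in one iteration.

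**Theorem 4.** *In Example 4, every run with at most $t$ terms per disjunction adds at least $2^{u/(8t+8)-7}$ cuts before its bound is at most $1/8$.*

*Proof.* Let $w=t+1$. We may assume $u\ge56w$, since at least one cut is needed. For $s\in[0,u]$, let

$$h_k(s)=\max\{f(x):x\in X_k,\ x_1=s\}.$$

This function is concave, takes values in $[0,1]$, and does not increase with $k$. The maximum is attained at a unique point, which lies in the band $0\le x_2-x_1\le1/2$.

Let $\tau_k$ be the first coordinate of $v^k$, and let $W_k=\{s:h_{k+1}(s)<h_k(s)\}$. Then $\tau_k$ maximizes $h_k$ and belongs to $W_k$.

*Step 1: any two points of $W_k$ are less than $w$ apart.* Otherwise, the cap of cut $k$ contains a segment within the band whose $x_1$-range includes $t+1$ integers. For two of these integers, $i<i'$, the feasible points $(i,i)$ and $(i',i')$ lie in the same box of $D_k$. That box contains the square $[i,i']^2$, and hence the point of the segment with $x_1=i$. This contradicts the validity of the cut.

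*Step 2: as the optimum travels, the function behind it becomes exponentially flat.* Suppose that $\tau_{k_1}\le s_0$, and let $s_j=s_0+2wj$. We claim that

$$k\ge k_1,\ \ \tau_k\ge s_j\quad\Longrightarrow\quad z_k-h_k(s_j)\le2^{-j}.\tag{6}$$

This is clear for $j=0$. Assume it for $j$, let $s=s_{j+1}$, and suppose that $k\ge k_1$ and $\tau_k\ge s$.

If $s\notin W_i$ for all $i$ with $k_1\le i<k$, then $h_k(s)=h_{k_1}(s)\ge h_{k_1}(\tau_k)\ge z_k$. Here we used that $h_{k_1}$ is nonincreasing to the right of $\tau_{k_1}$.

Otherwise, let $i$ be the last index in this range with $s\in W_i$. By Step 1, $|\tau_i-s|<w$ and $s_j\notin W_i$. The induction hypothesis gives

$$h_{i+1}(s_j)=h_i(s_j)\ge z_i-2^{-j}\ge h_{i+1}(s)-2^{-j}.$$

By concavity, the slope of $h_{i+1}$ to the right of $s$ is at most $2^{-j}/(2w)$. From $s+w$ onward, $h_{i+1}$ equals $h_i$ and is nonincreasing. Therefore

$$z_k\le h_{i+1}(\tau_k)\le h_{i+1}(s)+2^{-j-1}=h_k(s)+2^{-j-1}.$$

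This proves (6). The same argument applies with left and right exchanged.

*Step 3: progress at the center is slow.* Let $k_0$ be the first index such that $W_1\cup\dots\cup W_{k_0}$ contains both $u/4$ and $3u/4$. For $k\le k_0$, one of $h_k(u/4)$ and $h_k(3u/4)$ still has its initial value, which is at least $1/4$. Concavity and $h_k\ge0$ then give $h_k(u/2)\ge1/6$. If $k_0$ does not exist, this holds for all $k$, and the bound never reaches $1/8$.

By iteration $k_0$, the optimum has been to the left of $u/4+w$ and to the right of $3u/4-w$. Apply (6) with $s_0=u/4+w$, together with its mirror image. Let $J=\lfloor u/(8w)\rfloor-1$, so that $s_J\le u/2-w$.

Suppose that $k\ge k_0$ and $u/2\in W_k$. Then $\tau_k$ lies between $s_J$ and $u-s_J$, and neither of these points belongs to $W_k$. By concavity of $h_{k+1}$,

$$h_{k+1}(u/2)\ge\min\{h_k(s_J),h_k(u-s_J)\}\ge z_k-2^{-J}\ge h_k(u/2)-2^{-J}.$$

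Reducing $h_k(u/2)$ from $1/6$ to $1/8$ therefore takes at least $2^J/24\ge2^{u/(8w)-7}$ cuts. □

A $\frac1{32}$-integral point of this relaxation has value at most $1/8$. The exponential dependence on $u$ is therefore unavoidable in Theorem 2, as well as in Theorem 3(b).

Together, these results identify what the cutting plane tree provides. It is not needed for convergence to the optimal value. When the optimal integer part is unique, one path of it, used once, gives finite convergence. A large tree is nevertheless needed for speed: in Example 4, a number of iterations polynomial in $u$ requires $\Omega(u/\log u)$ terms.

Two questions remain open. For $n=2$ and three terms, the exponent in the worst-case number of cuts lies between $\Omega(u)$ and $O(u^2\log^2u)$, apart from a factor polynomial in the encoding length, and we do not know its order. We also do not know whether a simple, inexpensive rule for weakening cuts retains the guarantee of Theorem 2.
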